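# Differentially Private AUC Maximization with Adaptive Dimension-Free Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Private maximization of the area under the ROC curve (AUC) matters most when one class is rare. Yet the known excess risk bounds for this task grow with the dimension, and they do not tend to zero unless the rare class holds many more than $\sqrt n$ of the $n$ records. We give a differentially private algorithm for every convex Lipschitz surrogate loss that removes both restrictions. Its privacy cost is governed by the *noise sensitivity* of the distribution, that is, the increase in risk when Gaussian noise is added to the optimal margins. The algorithm adapts to this unknown function and to the unknown class sizes without logarithmic overhead, under both pure and approximate privacy. We also prove a local minimax lower bound that matches the privacy cost up to absolute constants, for every such loss and every pair of optimal score distributions, whenever the cost is below the signal level. For every nontrivial smooth Lipschitz loss and for the hinge loss, this determines the minimax rate in high dimension, including its dependence on $\delta$.

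**Keywords:** Differential privacy, AUC maximization, Class imbalance, Adaptive estimation, Minimax lower bounds

## 1. Introduction

In fraud detection and medical screening, the records of interest are both scarce and sensitive. Scoring rules for these tasks are usually evaluated by AUC and trained by minimizing a convex loss over positive–negative pairs. Differential privacy (DP) [2] limits what the trained rule reveals about any one record. We ask how much accuracy this protection costs.

Wang, Yang, Lei, Ying and Zhang [1] analyzed private empirical risk minimization (ERM) for this problem. Let $\rho$ be the fraction of positive records, $d$ the dimension, and $r$ the norm of the risk minimizer times the diameter of the input space. Put

$$m=\rho(1-\rho)n,\qquad \Lambda=\log(1/\delta)+\epsilon,\qquad \lambda_k=\sqrt{k\min\{k,\Lambda\}},$$

with $\Lambda=\infty$ when $\delta=0$. Their main result [1, Theorem 5] concerns twice differentiable $L$-Lipschitz losses with a sufficiently small smoothness constant. With probability $1-\xi$, it bounds the excess risk of objective perturbation by

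$$O\Big(\frac{Lr}{\sqrt{\rho(1-\rho)}}\sqrt{\frac{\log(1/\xi)}{m}}+\frac{Lr\lambda_d}{m\epsilon}\Big).\tag{1}$$

We replace (1) by

$$O\Big(Lr\sqrt{\frac{\log(2/\xi)}{m}}+\min_{1\le k\le d}\Big\{\frac{Lr\lambda_k}{m\epsilon}+\mathbb I_{[k<d]}\,\omega_P\Big(\frac r{\sqrt k}\Big)\Big\}\Big),\tag{2}$$

where $\omega_P(s)\le Ls$ is the noise sensitivity of Definition 2. The terms with $k<d$ require $r$ to exceed a constant determined by the loss. Our contributions are as follows.

- **An adaptive upper bound.** One algorithm attains (2) for every convex Lipschitz loss (Theorem 2). The first term of (1) shrinks by the factor $\sqrt{\rho(1-\rho)}$, and the second stays bounded as $d\to\infty$. The algorithm is given neither $\omega_P$ nor $\rho$, and it protects labels as well as features.
- **A lower bound for every pair of score distributions.** The privacy term of (2) is locally minimax optimal up to absolute constants, as long as it is below the signal level (Theorem 3).
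- **Explicit minimax rates.** We identify the worst-case privacy cost for each nontrivial loss covered by (1), and for the hinge loss (Theorem 4). For the hinge loss and $\delta>0$, the dimension-free cost falls from $(m\epsilon)^{-1/2}$ to $(m\epsilon)^{-2/3}$ as the scores of the *majority* class spread out, with no assumption on the minority class. Every intermediate exponent occurs.

**Related Work.** Later work on private pairwise learning [3, 4, 5] obtained the rate $n^{-1/2}+\sqrt{d\log(1/\delta)}/(n\epsilon)$, up to logarithms, for broader classes of losses or with cheaper algorithms. The AUC risk enters these results with a Lipschitz constant proportional to $1/(\rho(1-\rho))$, so they lead again to (1). The role of $m$ as the effective sample size for non-private AUC estimation goes back to [6].

Dimension-free private bounds are known for pointwise linear prediction [7, 8, 9, 10]. The closest work is by Arora, Bassily, Guzmán, Menart and Ullah [9]. They used random projections to obtain privacy costs of order $(n\epsilon)^{-1/2}$ for Lipschitz losses and $(n\epsilon)^{-2/3}$ for smooth losses, and showed that these exponents are optimal in the worst case. Random projections also underlie private large-margin classification [11, 12], and [12] selects a margin parameter privately. Dimension-dependent adaptation to growth conditions appears in [13], and local minimax benchmarks for privacy in [14].

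Our algorithm combines such projections with the exponential mechanism [15, 16] in the regularized form of [17]. Our lower bound uses fingerprinting [18, 19], together with the idea from [20] of repeating records to capture $\log(1/\delta)$. The new ingredients are the selection of the projection dimension by smoothed ERM, and hard instances built around arbitrary prescribed score distributions.

**Organization of the Paper.** Section 2 defines the problem. Section 3 presents the algorithm and proves that it is private. Section 4 states the upper and lower bounds. Section 5 treats pointwise learning, Section 6 works out examples, and Section 7 concludes. The longer proofs are in the Appendix.

| Symbol | Meaning |
|---|---|
| $D$, $W$, $r=WD$ | input diameter, bound on the norm of $\mathbf w^*$, margin range |
| $m=n_+n_-/n$ | effective sample size |
| $\lambda_k$ | privacy complexity of dimension $k$ |
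| $T$, $Z$ | optimal margin, independent $\mathcal N(0,1)$ variable |
| $\omega_P$, $\Pi$, $\Gamma$ | noise sensitivity, privacy cost, signal level |

Table 1: Main notation.

## 2. Problem Formulation and Notations

Let $\mathcal X\subset\mathbb R^d$ have diameter at most $D$, and let $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ with $\mathbf x_i\in\mathcal X$ and $y_i\in\{\pm1\}$. Utility statements are conditional on the labels. Thus $S$ contains $n_+\ge1$ independent draws from $P_+$ and $n_-\ge1$ independent draws from $P_-$. We write $P=(P_+,P_-)$ and $n_0=\min\{n_+,n_-\}$, so that $m\le n_0\le2m$.

The loss $\ell:\mathbb R\to[0,\infty)$ is convex with $\ell(0)=1$, and $L\in(0,\infty)$ is its least Lipschitz constant. We write $\ell'$ for its right derivative and $\ell''$ for its second derivative as a measure. Fix $t_0\ge1/L$ such that $\ell'\le-0.9L$ on $(-\infty,-t_0]$ or $\ell'\ge0.9L$ on $[t_0,\infty)$. Such a number always exists. One may take $t_0=1$ for the hinge loss $(1-t)_+$ and $t_0=3$ for the logistic loss $\log_2(1+e^{-t})$.

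For independent $\mathbf x\sim P_+$ and $\mathbf x'\sim P_-$, let $\mathbf z=\mathbf x-\mathbf x'$. The population risk is
$$\mathcal R(\mathbf w)=\mathbb E\,\ell(\mathbf w^\top\mathbf z).$$
We fix a minimizer $\mathbf w^*$ of $\mathcal R$ over $\mathbb R^d$ and a known bound $W\ge\|\mathbf w^*\|$, and put $r=WD$. The tuning in [1, Theorem 5] corresponds to $W=\|\mathbf w^*\|$.

**Definition 1** ([2]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(S)\in E)\le e^\epsilon\Pr(\mathcal A(S')\in E)+\delta$ for all events $E$ and all $S,S'$ that differ in one record. The label of that record may differ too.

Throughout, $\epsilon>0$ and $0\le\delta\le1/e$. Then $\lambda_k$ is increasing, $\sqrt k\le\lambda_k\le k$, and $\lambda_{jk}\le j\lambda_k$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Definition 2.** Let $T=\mathbf w^{*\top}\mathbf z$, and let $Z\sim\mathcal N(0,1)$ be independent of $T$. The *noise sensitivity* and the *privacy cost* of $P$ are

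$$\omega_P(s)=\min_{1/2\le\theta\le2}\mathbb E\,\ell(\theta T+sZ)-\mathbb E\,\ell(T),\qquad \Pi=\min_{1\le k\le d}\Big\{\frac{Lr\lambda_k}{m\epsilon}+\mathbb I_{[k<d]}\,\omega_P\Big(\frac r{\sqrt k}\Big)\Big\}.$$

The factor $\theta$ allows the scores to be rescaled so that they better withstand the noise.

**Lemma 1.** *(a) The function $\omega_P$ is nonnegative and nondecreasing on $[0,\infty)$, and*
$$\omega_P(s)\le\frac12\int\mathbb E\,(s|Z|-|T-t|)_+\,\ell''(dt).\tag{3}$$
*In particular $\omega_P(s)\le Ls$. If $\ell'$ is $\beta$-Lipschitz, then $\omega_P(s)\le\beta s^2/2$.*

*(b) If $r\ge2t_0$, then $\omega_P(r/\sqrt k)\ge Lr\,e^{-62k}$ for every integer $k\ge1$.*

The proof is in Appendix B.1.

## 3. Privacy-Preserving ERM for AUC Maximization

For a function $f$ on $\mathbb R^d$, define
$$\Sigma_S[f]=\frac1n\sum_{i,j=1}^nf(\mathbf x_i-\mathbf x_j)\,\mathbb I_{[y_i=1\wedge y_j=-1]}.$$
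This is $m$ times the average of $f$ over the positive–negative pairs. Each record carries total weight at most one, whatever the class sizes.

A random projection to dimension $k$ acts on margins much like Gaussian noise of size $r/\sqrt k$. We therefore predict its effect with the smoothed losses
$$\ell_k(t)=\mathbb E\,\ell\big(t+4rZ/\sqrt k\big)+10Lr\,e^{-k/4}\quad(k<d),\qquad \ell_d=\ell.$$

For $k<d$, let $\Phi_k\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries, and let $\Phi_d$ be the identity. Let $\psi_k(\mathbf z)$ be the Euclidean projection of $\Phi_k\mathbf z$ onto the centered ball of radius $2D$. Finally, put
$$K_k=\{\mathbf u\in\mathbb R^k:\|\mathbf u\|\le4W\},\qquad F_k(\mathbf u)=\Sigma_S\big[\ell(\mathbf u^\top\psi_k(\cdot))\big].$$

---

**Algorithm 1** Adaptive projection for AUC maximization (`Adapt-AUC`)

1. **Inputs:** data $S$, loss $\ell$, parameters $W,D,\epsilon,\delta$. Set $\eta=\epsilon/(128Lr)$.
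2. For $k=1,\dots,d$, compute $M_k=\min_{\|\mathbf w\|\le2W}\Sigma_S[\ell_k(\mathbf w^\top\cdot)]$.
3. Draw $k$ with probability proportional to $\exp(-\eta M_k-3\lambda_k)$.
4. Draw $\Phi_k$. Then draw $\mathbf u\in K_k$ with density proportional to
$$\exp\Big(-\frac{\eta k}{\lambda_k}F_k(\mathbf u)-\frac{k\|\mathbf u\|^2}{32W^2}\Big).$$
5. **Return** $\mathbf w_{\rm priv}=\Phi_k^\top\mathbf u$.

---

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP. In particular, it is $\epsilon$-DP when $\delta=0$.*

*Proof.* Subtract $1$ from every summand in $M_k$ and $F_k$. This shifts all of them by $m$ and changes neither sampling distribution. The summands of $M_k$ are now bounded in absolute value by $16Lr$. Those of $F_k$ are bounded by $8Lr$ and are $2LD$-Lipschitz in $\mathbf u$.

Two neighboring datasets share all pairs that avoid the changed record, and each has fewer than $n$ other pairs. Hence every $M_k$ changes by at most $32Lr$. The log-probability ratio in line 3 is therefore at most $64Lr\eta=\epsilon/2$.

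Now fix $k$ and $\Phi_k$. The change in $F_k$ is bounded by $16Lr$ and is $4LD$-Lipschitz. If $k\le\Lambda$, then $\lambda_k=k$, and the log-density ratio in line 4 is at most $32Lr\eta\le\epsilon/2$. If $k>\Lambda$, we apply Lemma 3(b) in Appendix A with
$$\tau=\frac{\eta k}{\lambda_k}\cdot4LD\cdot\frac{4W}{\sqrt k}=\frac{\epsilon}{8\sqrt\Lambda}.$$
Since $\tau^2/2+\tau\sqrt{2\log(1/\delta)}\le\epsilon/2$, line 4 is $(\epsilon/2,\delta)$-DP. Composition and post-processing finish the proof. □

## 4. Generalization Performance

Write $\mathbb E_{\mathcal A}$ for expectation over the randomness of the algorithm. Our upper bounds follow from an oracle inequality, proved in Appendix B.2.

**Lemma 2.** *Fix $1\le k\le d$ and $\mathbf w$ with $\|\mathbf w\|\le2W$. With probability at least $1-\xi$ over $S$,*
$$\mathbb E_{\mathcal A}\mathcal R(\mathbf w_{\rm priv})\le\mathbb E\,\ell_k(\mathbf w^\top\mathbf z)+\frac{512Lr\lambda_k}{m\epsilon}+CLr\sqrt{\frac{\log(2/\xi)}m}.$$
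*The same bound holds in expectation over $S$, with the logarithm omitted.*

### 4.1. Utility Analysis

**Theorem 2.** *Let $r\ge2t_0$. With probability at least $1-\xi$ over $S$, Algorithm 1 satisfies*
$$\mathbb E_{\mathcal A}\mathcal R(\mathbf w_{\rm priv})-\inf_{\mathbf w\in\mathbb R^d}\mathcal R(\mathbf w)\le C\Big(Lr\sqrt{\frac{\log(2/\xi)}m}+\Pi\Big).$$
*For every $r>0$, the bound holds with $Lr\lambda_d/(m\epsilon)$ in place of $\Pi$.*

*Proof.* The last assertion is Lemma 2 with $k=d$ and $\mathbf w=\mathbf w^*$. Now let $k$ attain $\Pi$. If $256k\ge d$, then $\lambda_d\le256\lambda_k$, and the last assertion suffices.

Otherwise put $k'=256k$ and $\mathbf w=\theta\mathbf w^*$, where $\theta$ attains $\omega_P(r/\sqrt k)$. Gaussian smoothing of a convex function increases with the variance, so Lemma 1(b) gives
$$\mathbb E\,\ell_{k'}(\mathbf w^\top\mathbf z)-\mathcal R(\mathbf w^*)\le\omega_P(r/\sqrt k)+10Lr\,e^{-64k}\le11\,\omega_P(r/\sqrt k).$$
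Apply Lemma 2 to $(k',\mathbf w)$ and use $\lambda_{k'}\le256\lambda_k$. □

**Remark 1.** Theorem 2 implies (1) without any smoothness assumption. For fixed $L$, $\epsilon$, $\xi$ and $r\ge2t_0$, its right-hand side tends to zero as $n_0\to\infty$, uniformly in $n$, $d$ and $\delta$. The bound (1) requires both $n_0\gg\sqrt n$ and $n_0\gg\lambda_d$.

### 4.2. A Local Minimax Lower Bound

For the rest of Section 4, $\mathcal X$ is the centered ball of diameter $D$, and
$$d\ge2,\qquad\epsilon\le1,\qquad0\le\delta\le\min\{1/e,\,n_0^{-2}\}.\tag{4}$$
For a family $\mathcal P$ of distributions, let $\mathcal M(\mathcal P)$ be the infimum, over $(\epsilon,\delta)$-DP algorithms with output in $\mathbb R^d$, of the worst expected excess risk on $\mathcal P$. The norm of the output is unrestricted.

No lower bound can hold at a single distribution, since an algorithm could simply return its minimizer. We therefore use a neighborhood. Let $C_0=2000$.

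**Definition 3.** A *replica* of $P$ is a distribution with a minimizer of norm at most $C_0W$ whose scores, in each class, have the same law as the scores $\mathbf w^{*\top}\mathbf x$ under $P$, up to a common shift. The family $\mathcal U(P)$ consists of the distributions that have a minimizer of norm at most $C_0W$ and arise from a replica by moving only the minority distribution, by at most $\Pi/(Lr)$ in total variation.

Define the *signal level* $\Gamma=\mathcal R(\mathbf w^*/2)-\mathcal R(\mathbf w^*)\in[0,1]$. It does not depend on $n$, $\epsilon$ or $\delta$. It is positive whenever $\mathbf w^*$ is a nonzero minimizer of least norm.

**Theorem 3.** *Assume (4) and $r\ge2t_0$. For every loss $\ell$ and every distribution $P$ as in Section 2,*
$$c\min\{\Pi,\Gamma\}\le\mathcal M(\mathcal U(P))\le C\Big(\Pi+\frac{Lr}{\sqrt m}\Big),$$
*with absolute constants $c,C$. The upper bound is attained by Algorithm 1 with radius $C_0W$. The lower bound already holds over the members of $\mathcal U(P)$ whose optimal majority scores are distributed as those of $P$, up to a shift and a factor in $[1/2,5]$.*

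The proof is in Appendix B.4.

**Remark 2.** The hard instances hide a useful direction in a small group of minority records. Privacy forces the output to be nearly uncorrelated with that direction, so a learner can profit from it only by returning a long vector. The other minority records carry isotropic features, which turn a long vector into noise on the margins. The function $\omega_P$ measures the price of that noise.

### 4.3. Minimax Rates

For $\nu\ge1$, define
$$\Pi_\nu=\min\Big\{\frac{r\lambda_d}{m\epsilon},\ \Big(\frac{r^2\sqrt\Lambda}{m\epsilon}\Big)^{\frac\nu{\nu+1}},\ \Big(\frac{r^3}{m\epsilon}\Big)^{\frac\nu{\nu+2}}\Big\}.$$

**Theorem 4.** *Assume (4), and consider either of the following cases.*

*(a) The loss has a Lipschitz derivative and $\ell'(0)<0$. The family $\mathcal P$ consists of all distributions with a minimizer of norm at most $W$, and $\nu=2$.*

*(b) The loss is the hinge loss and $1\le\nu\le2$. The family $\mathcal P$ consists of all distributions with a minimizer $\mathbf w^*$ of norm at most $W$ whose majority class satisfies*
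$$\Pr\big(|\mathbf w^{*\top}\mathbf x-t|\le s\big)\le8s^{\nu-1}\qquad\text{for all }t\in\mathbb R,\ s>0.\tag{5}$$

*Then there are $c,C,r_0>0$, depending only on $\ell$, such that for all $r\ge r_0$,*
$$c\min\Big\{1,\ \Pi_\nu+\min\Big\{\frac dm,\frac r{\sqrt m}\Big\}\Big\}\le\mathcal M(\mathcal P)\le C\min\Big\{1,\ \Pi_\nu+\frac r{\sqrt m}\Big\}.$$

The proof is in Appendix B.5.

**Remark 3.** The term $\Pi_\nu$ is necessary in every dimension $d\ge2$, and the two bounds agree in full when $d\ge r\sqrt m$. Case (a) contains every surrogate allowed in [1, Theorem 5] except those with $\ell'(0)=0$, for which $\mathbf w=0$ is always optimal. Condition (5) is vacuous when $\nu=1$.

## 5. Discussion on Pointwise Learning

Theorems 1 and 2 also hold for the classification risk $\mathbb E\,\ell(y\mathbf w^\top\mathbf x)$. Take $\mathbf z=y\mathbf x$, $D=\sup\|\mathbf x\|$, $m=n$ and $\Sigma_S[f]=\sum_if(y_i\mathbf x_i)$. Each record again has weight at most one, and the summands are already independent, so the same proofs apply.

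The bounds $\omega_P(s)\le Ls$ and $\omega_P(s)\le\beta s^2/2$ then recover the dimension-free exponents $1/2$ and $2/3$ of [9] for these losses, with no logarithms in $n$. The method of [9] fixes its projection dimension from worst-case properties of the loss. Algorithm 1 chooses it from the data, which lets it go below the worst-case lower bounds on favorable distributions, as the next section shows.

The rank-dependent bounds of [8, 9] exploit the geometry of the features, whereas $\Pi$ depends on $P$ only through the scores. Neither kind of bound implies the other.

## 6. Examples

Write $N=m\epsilon$. Table 2 lists the two dimension-free terms of $\Pi_\nu$. The privacy cost is the smallest of these and $r\lambda_d/N$.

| Setting | Available for $\delta>0$ | Available for all $\delta\ge0$ |
|---|---|---|
| Logistic or any smooth Lipschitz loss | $r^{4/3}\Lambda^{1/3}N^{-2/3}$ | $r^{3/2}N^{-1/2}$ |
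| Hinge loss, arbitrary scores | $r\Lambda^{1/4}N^{-1/2}$ | $rN^{-1/3}$ |
| Hinge loss, majority scores with bounded density | $r^{4/3}\Lambda^{1/3}N^{-2/3}$ | $r^{3/2}N^{-1/2}$ |

Table 2: Dimension-free privacy costs from Theorem 4.

The last row reflects the pairwise structure of AUC. A margin is a difference of two independent scores, so spread in one class smooths the loss seen by the other.

Theorem 2 can give faster rates still. For the hinge loss, suppose that $\Pr(|T-1|\le s)=O(s^{\nu-1})$ for some $\nu>2$. Then (3) gives $\omega_P(s)=O(s^\nu)$. For fixed $r$ and $\Lambda$, the privacy cost is $O(N^{-\nu/(\nu+1)})$, or $O(N^{-\nu/(\nu+2)})$ under pure DP.

If $|T-1|\ge g>0$ almost surely, then (3) gives $\omega_P(s)\le se^{-g^2/(2s^2)}$. For $N\ge2$, the choice $k=\min\{d,\lceil2r^2g^{-2}\log N\rceil\}$ yields $\Pi\le2r\lambda_k/N$. For fixed $r$ and $g$, this is $O(\log N/N)$ in every dimension, even under pure DP. The algorithm needs no knowledge of $\nu$ or $g$.

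## 7. Conclusion

The privacy cost of linear AUC maximization is set by the size of the minority class and the noise sensitivity of the optimal margins. One algorithm attains this cost without knowing either, and the cost is locally minimax optimal up to absolute constants below the signal level.

Two questions are left open. We have not determined the non-private term for $d<r\sqrt m$. Also, our guarantees assume exact convex minimization and exact log-concave sampling, and we have not analyzed the running time of an approximate implementation.

# Appendix

## A. Some Technical Lemmas

We use symmetrization, Rademacher contraction, Hoeffding's lemma, Pinsker's inequality and McDiarmid's inequality in their standard forms [22]. We also need the following known facts.

**Lemma 3.** *Let $K\subset\mathbb R^k$ be a convex body, and let $f,\tilde f$ be continuous convex functions on $K$.*

*(a) ([21]) If $\mathbf u$ has density proportional to $e^{-f}$ on $K$, then $\mathbb Ef(\mathbf u)\le\min_Kf+k$.*

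*(b) ([17, Theorem 2.1]) Suppose that $f,\tilde f$ are $\mu$-strongly convex and $f-\tilde f$ is $G$-Lipschitz. Put $\tau=G/\sqrt\mu$. Then the laws proportional to $e^{-f}$ and $e^{-\tilde f}$ satisfy every $(\epsilon,\delta)$-DP inequality that holds between $\mathcal N(0,1)$ and $\mathcal N(\tau,1)$. In particular, one may take $\epsilon=\tau^2/2+\tau\sqrt{2\log(1/\delta)}$.*

**Lemma 4.** *Let $\chi_k$ be the norm of an $\mathcal N(0,\mathbf I_k/k)$ vector. For $J\ge2$,*
$$\Pr(\chi_k<1/2)\le e^{-k/4},\qquad\mathbb E(\chi_k-J)_+\le e^{-k(J-1)^2/2},\qquad\mathbb E(\chi_k-2)_+^2\le2e^{-k/2}.$$

The first inequality follows from the chi-square Chernoff bound $(e^{3/4}/4)^{k/2}$. The other two follow by integrating $\Pr(\chi_k>1+t)\le e^{-kt^2/2}$.

## B. Proofs

In B.1 and B.4 we assume that $\ell'\le-0.9L$ on $(-\infty,-t_0]$. The other case follows by replacing $\ell(t)$ with $\ell(-t)$ and $\mathbf w$ with $-\mathbf w$. When $r\ge2t_0$, this assumption gives
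$$Lr\ge2,\qquad\ell(-t)\ge0.9L(t-r/2)\quad\text{for all }t.\tag{B.1}$$

### B.1. Proof of Lemma 1

(a) Taylor's formula with integral remainder gives, for every $t'\in\mathbb R$,
$$\mathbb E\,\ell(t'+sZ)-\ell(t')=\frac12\int\mathbb E\,(s|Z|-|t'-t|)_+\,\ell''(dt).\tag{B.2}$$
This quantity is nonnegative and nondecreasing in $s$. Also $\mathbb E\,\ell(\theta T)\ge\mathbb E\,\ell(T)$, by optimality of $\mathbf w^*$. Hence $\omega_P$ is nonnegative and nondecreasing. Taking $\theta=1$ gives (3). The left side of (B.2) is at most $Ls$, and at most $\beta s^2/2$ in the smooth case.

(b) Let $|t|\le2r$, which covers all values of $\theta T$. Then $\ell(t)\le1+2Lr\le2.5Lr$. For $h\ge10r$, (B.1) gives $\ell(t-h)\ge6.75Lr$. So the nonnegative quantity $\ell(t+h)+\ell(t-h)-2\ell(t)$ is at least $Lr$ for such $h$. Therefore
$$\omega_P(r/\sqrt k)\ge Lr\Pr(Z\ge10\sqrt k)\ge Lr\,\frac{e^{-121k/2}}{\sqrt{2\pi}}\ge Lr\,e^{-62k}.\qquad\square$$

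### B.2. Proof of Lemma 2

Take $\Phi_1,\dots,\Phi_d$ independent. Define $\tilde{\mathcal R}_k(\mathbf u)=\mathbb E_{\mathbf z}\,\ell(\mathbf u^\top\psi_k(\mathbf z))$ and
$$U(S)=\mathbb E_\Phi\max_{k\le d}\sup_{\mathbf u\in K_k}\big[\tilde{\mathcal R}_k(\mathbf u)-F_k(\mathbf u)/m\big].$$

**Step 1: the effect of projection.** Let $k<d$ and fix $\mathbf z$ with $\|\mathbf z\|\le D$. By Lemma 4,
$$\mathbb E_\Phi\sup_{\mathbf u\in K_k}\big|\ell(\mathbf u^\top\Phi_k\mathbf z)-\ell(\mathbf u^\top\psi_k(\mathbf z))\big|\le4Lr\,\mathbb E(\chi_k-2)_+\le4Lr\,e^{-k/4}.\tag{B.3}$$

Let $\mathbf w_k$ attain $M_k$. If $\mathbf w_k=0$, put $\mathbf u_0=0$. Otherwise let $\chi=\|\Phi_k\mathbf w_k\|/\|\mathbf w_k\|$, and put $\mathbf u_0=\Phi_k\mathbf w_k/\chi^2$ when $\chi\ge1/2$ and $\mathbf u_0=0$ when $\chi<1/2$. In all cases $\mathbf u_0\in K_k$.

On the event $\chi\ge1/2$,
$$\mathbf u_0^\top\Phi_k\mathbf z=\mathbf w_k^\top\mathbf z+\mathbf u_0^\top\Phi_k\mathbf z_\perp,$$
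where $\mathbf z_\perp$ is the component of $\mathbf z$ orthogonal to $\mathbf w_k$. Given $\Phi_k\mathbf w_k$, the last term is a centered Gaussian with standard deviation at most $4r/\sqrt k$. On the event $\chi<1/2$ we use $\ell(0)\le\ell(\mathbf w_k^\top\mathbf z)+2Lr$. Together with (B.2), (B.3) and Lemma 4, this gives
$$\mathbb E_\Phi\,\ell(\mathbf u_0^\top\psi_k(\mathbf z))\le\ell_k(\mathbf w_k^\top\mathbf z)-4Lr\,e^{-k/4},$$
which is also true when $\mathbf w_k=0$. Summing over the pairs,
$$\mathbb E_\Phi\min_{K_k}F_k/m\le M_k/m-4Lr\,e^{-k/4}.\tag{B.4}$$

The quadratic term in line 4 of the algorithm is at most $k/2$ on $K_k$. Lemma 3(a) therefore gives $\mathbb E_{\mathbf u}F_k(\mathbf u)\le\min_{K_k}F_k+2\lambda_k/\eta$. Let $\hat k$ be the index drawn in line 3. The matrix is drawn after $\hat k$, so (B.3), (B.4) and the definition of $U$ yield
$$\mathbb E_{\mathcal A}\big[\mathcal R(\mathbf w_{\rm priv})\mid\hat k=k\big]\le U(S)+\frac{\eta M_k+2\lambda_k}{\eta m}.\tag{B.5}$$
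This holds for $k=d$ as well, since then $\psi_d(\mathbf z)=\mathbf z$ and $\min F_d\le M_d$.

**Step 2: selection.** From now on, $k$ and $\mathbf w$ are those in the statement of the lemma. Since $\sum_{j\ge1}e^{-\sqrt j}\le2$,
$$\mathbb E\exp(\eta M_{\hat k}+2\lambda_{\hat k})=\frac{\sum_je^{-\lambda_j}}{\sum_je^{-\eta M_j-3\lambda_j}}\le2e^{\eta M_k+3\lambda_k}.$$
Jensen's inequality and (B.5) give
$$\mathbb E_{\mathcal A}\mathcal R(\mathbf w_{\rm priv})\le U(S)+\frac{\Sigma_S[\ell_k(\mathbf w^\top\cdot)]}m+\frac{4\lambda_k}{\eta m}.\tag{B.6}$$

**Step 3: uniform convergence over all dimensions.** The average over all pairs is the average, over matchings of size $n_0$ between the classes, of means of $n_0$ independent pairs [23]. Jensen's inequality, symmetrization and contraction thus give
$$\mathbb EU\le\frac{8LW}{n_0}\,\mathbb E\max_{j\le d}\Big\|\sum_{i=1}^{n_0}\sigma_i\psi_j(\mathbf z_i)\Big\|,$$
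with independent copies $\mathbf z_i$ of $\mathbf z$ and independent uniform signs $\sigma_i$. Put $\mathbf v=\sum_i\sigma_i\mathbf z_i$. The maximum is at most
$$2\|\mathbf v\|+\sum_{j<d}\Big[\big(\|\Phi_j\mathbf v\|-2\|\mathbf v\|\big)_++\Big\|\sum_i\sigma_i\big(\Phi_j\mathbf z_i-\psi_j(\mathbf z_i)\big)\Big\|\Big].$$
We have $\mathbb E\|\mathbf v\|^2\le n_0D^2$. Each of the two terms in the bracket has second moment at most $n_0D^2\,\mathbb E(\chi_j-2)_+^2\le2n_0D^2e^{-j/2}$. The square roots of these bounds are summable in $j$, so $\mathbb EU\le CLr/\sqrt m$.

Taking expectations in (B.6) proves the bound in expectation.

**Step 4: concentration.** Changing one positive input changes the right side of (B.6) by at most $20Lr/n_+$. Changing one negative input changes it by at most $20Lr/n_-$. The squared differences sum to $400L^2r^2(1/n_++1/n_-)=400L^2r^2/m$. McDiarmid's inequality completes the proof. □

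### B.3. A Fingerprinting Lemma

Let $I=\lceil k/\lambda_k\rceil$. Draw $\mathbf p$ uniformly from $[-1,1]^k$. Given $\mathbf p$, draw $\mathbf c_1,\dots,\mathbf c_I\in\{\pm1\}^k$ independently, each with independent coordinates and mean $\mathbf p$. Put
$$\mathbf b_i=\mathbf c_i/\sqrt k,\qquad\bar{\mathbf b}=\frac1I\sum_i\mathbf b_i.$$
Then $\|\mathbf b_i\|=1$, and Jensen's inequality gives $\mathbb E\|\bar{\mathbf b}\|^2\ge1/3$. The next lemma adapts the arguments of [19, 20] to records sampled from a mixture.

**Lemma 5.** *Assume (4) and let $0<\gamma\le1/8$. Suppose that each of $n_0$ records is, independently, a fixed function of $\mathbf b_i$ with probability $q/I$ for each $i$, and is otherwise drawn from a fixed distribution. Suppose that all other records are independent of $\mathbf p$ and the $\mathbf b_i$. If $q\le\gamma$ and $qn_0\epsilon\le\gamma\lambda_k$, then every $(\epsilon,\delta)$-DP output $\tilde{\mathbf v}$ in the unit ball of $\mathbb R^k$ satisfies*
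$$\mathbb E\,\tilde{\mathbf v}^\top\bar{\mathbf b}\le7\sqrt\gamma.$$

*Proof.* Let $X_i=\tilde{\mathbf v}^\top(\mathbf c_i-\mathbf p)$. Given the $\mathbf c_i$, the output is independent of $\mathbf p$, and $\mathbf p$ has mean $\sum_i\mathbf c_i/(I+2)$. Hence
$$\mathbb E\,\tilde{\mathbf v}^\top\bar{\mathbf b}=\frac{I+2}{2I\sqrt k}\sum_i\mathbb EX_i.\tag{B.7}$$

Fix $i$. Condition on $\mathbf p$, on the positions of the $N_i$ records built from $\mathbf b_i$, and on all other records. Let $Q_1$ be the joint law of $(\mathbf c_i,\tilde{\mathbf v})$. Let $Q_0$ be their joint law when those $N_i$ records are built from an independent copy of $\mathbf c_i$. Group privacy gives
$$Q_1(E)\le e^{N_i\epsilon}Q_0(E)+\delta_i\ \text{ for all }E,\qquad\delta_i=N_ie^{(N_i-1)\epsilon}\delta.$$

The measure $\min\{Q_1,e^{N_i\epsilon}Q_0\}$ thus has mass at least $1-\delta_i$. Extend it to a probability measure $Q_2\le e^{N_i\epsilon}Q_0$, which is within total variation $\delta_i$ of $Q_1$. Hoeffding's lemma gives $\mathbb E_{Q_0}e^{tX_i}\le e^{t^2/2}$. By Jensen's inequality, $t\,\mathbb E_{Q_2}X_i\le N_i\epsilon+t^2/2$ for all $t>0$. Optimizing over $t$ and using $|X_i|\le2\sqrt k$, we get
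$$\mathbb E_{Q_1}X_i\le\sqrt{2N_i\epsilon}+4\sqrt k\,\delta_i.$$

The count $N_i$ is binomial with mean $g=qn_0/I$, and $g\epsilon\le\gamma\lambda_k^2/k\le\gamma\Lambda$. Under (4) we have $\Lambda\le2\log(1/\delta)$. The binomial generating function then gives $\mathbb E\delta_i\le\delta ge^{2g\epsilon}\le g\sqrt\delta$. Substitute these bounds in (B.7), and use $I+2\le3I$ and $I\le2k/\lambda_k$:
$$\mathbb E\,\tilde{\mathbf v}^\top\bar{\mathbf b}\le3\sqrt{2\gamma}+6qn_0\sqrt\delta\le3\sqrt{2\gamma}+6\gamma\le7\sqrt\gamma.\qquad\square$$

### B.4. Proof of Theorem 3

**Upper bound.** Let $P'\in\mathcal U(P)$ arise from a replica $P^0$ with minimizer $\mathbf w^0$. Run Algorithm 1 with radius $C_0W$, and let $\ell_j$ denote the smoothed losses for this radius.

For $\|\mathbf w\|\le2C_0W$, each function $\mathbf z\mapsto\ell_j(\mathbf w^\top\mathbf z)$ has oscillation at most $4C_0Lr$. Its means under $P'$ and $P^0$ therefore differ by at most $4C_0\Pi$. The same is true of the two optimal risks.

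Let $k$ attain $\Pi$, and put $k'=\min\{d,256C_0^2k\}$. The replica has the same optimal margin law as $P$. As in the proof of Theorem 2, some $\mathbf w=\theta\mathbf w^0$ with $\theta\in[1/2,2]$ makes $\mathbb E_{P^0}\ell_{k'}(\mathbf w^\top\mathbf z)$ exceed the optimal risk of $P^0$ by at most $C\Pi$. Lemma 2, applied under $P'$ to $(k',\mathbf w)$, gives the claim.

**Lower bound.** Exchanging the labels and negating the inputs preserves the risk, so we may assume $n_+=n_0$.

**Step 1: parameters.** Write $\pi_k=Lr\lambda_k/(m\epsilon)$ and $\omega_k=\omega_P(r/\sqrt k)$. There is $k\le d-1$ with
$$\min\{\pi_k,\omega_k\}\ge e^{-62}\min\{\Pi,\Gamma\}.$$
Indeed, if $\pi_1>\omega_1$, take $k=1$ and use Lemma 1(b). Otherwise take the largest $k\le d-1$ with $\pi_k\le\omega_k$. The $(k+1)$-th term in the definition of $\Pi$ is then at most $2\pi_{k+1}\le4\pi_k$.

Define $\gamma$ by $7\sqrt\gamma=1/3600$. Put $\alpha=c_1\min\{\Pi,\Gamma\}$, which we may assume positive, and $q=\alpha/(Lr)$. For a small enough absolute constant $c_1$,
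$$\Gamma\ge14\alpha,\qquad\omega_k\ge28\alpha,\qquad q\le\gamma,\qquad qn_0\epsilon\le\gamma\lambda_k,\qquad2q\le\frac\Pi{Lr}.\tag{B.8}$$

**Step 2: calibrating the isotropic features.** Let $V,V'$ be the independent positive and negative scores of $\mathbf w^*$, shifted by a common constant to lie in $[-r/2,r/2]$. Thus $T=V-V'$. Put $Y=2r+V'\in[1.5r,2.5r]$. Let $\mathbf a$ be an independent uniform point on the unit sphere of $\mathbb R^k$, with first coordinate $a_1$. Define
$$H(\theta,s)=(1-2q)\,\mathbb E\,\ell(\theta T+sra_1)+2q\,\mathbb E\,\ell(-\theta Y),\qquad h(s)=\inf_\theta H(\theta,s).$$
The function $H$ is jointly convex and even in $s$. So $h$ is convex and even, hence continuous and nondecreasing on $[0,\infty)$.

Put $B=(1-2q)\mathcal R(\mathbf w^*)$. By Jensen's inequality, the first term of $H$ is always at least $B$. Since $\ell(-Y)\le3Lr$,
$$h(0)\le H(1,0)\le B+6\alpha.$$

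We claim that $h(13)\ge h(0)+\alpha$. There are three ranges of $\theta$.

- For $\theta\le1/2$ and any $s$, convexity shows that the first term of $H$ is at least $B+\Gamma/2\ge B+7\alpha$.
- For $\theta\ge2$ and any $s$, we have $H(\theta,s)\ge H(1,0)+2q(0.9L)(1.5r)\ge h(0)+\alpha$.
- For $\theta\in[1/2,2]$, note that $Z/\sqrt k$ has the law of $\chi_ka_1$ with independent factors. Truncating $\chi_k$ at $13$ and using Lemmas 4 and 1(b) gives
$$\mathbb E\,\ell(\theta T+13ra_1)\ge\mathbb E\,\ell(\theta T+rZ/\sqrt k)-Lr\,e^{-72k}\ge\mathcal R(\mathbf w^*)+\omega_k/2.$$
Hence $H(\theta,13)\ge B+\omega_k/4\ge B+7\alpha$.

This proves the claim. By continuity, there is $s_0\in(0,13]$ with
$$h(s_0)=h(0)+\alpha/10.\tag{B.9}$$

**Step 3: the instances.** We use the first $k+1$ coordinates. Inputs are written in units of $D/28$, and parameters as $\mathbf w=28W(\theta,\mathbf v)$. The remaining coordinates of an output do not affect its risk.

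Let $P^0$ have negative inputs $(V'/r,\mathbf 0)$ and positive inputs $(V/r,s_0\mathbf a)$. By Jensen's inequality, $(\theta,\mathbf v)=(1,\mathbf 0)$ minimizes its risk. Thus $P^0$ is a replica of $P$.

Draw $\mathbf b_1,\dots,\mathbf b_I$ as in B.3. Define $P'$ by keeping the negative class and taking the positive input to be

- a draw from $P^0_+$ with probability $1-2q$;
- $(-2,\mathbf 0)$ with probability $q$;
- $(-2,\mathbf b_i)$ with probability $q/I$, for each $i$.

All these inputs lie in $\mathcal X$. The risk under $P'$ is
$$\mathcal R'(\theta,\mathbf v)=(1-2q)\,\mathbb E\,\ell(\theta T+s_0\|\mathbf v\|ra_1)+q\,\mathbb E\,\ell(-\theta Y)+\frac qI\sum_i\mathbb E\,\ell(-\theta Y+r\mathbf v^\top\mathbf b_i).$$

We claim that
$$\mathcal R'(\theta,\mathbf v)\le h(0)\quad\Longrightarrow\quad1/2\le\theta\le5\ \text{ and }\ \|\mathbf v\|\le60.\tag{B.10}$$
The first range in Step 2 excludes $\theta\le1/2$. Next, the hypothesis implies $q\,\mathbb E\,\ell(-\theta Y)\le h(0)-B\le6\alpha$. By (B.1), this gives $0.9(1.5\theta-0.5)\le6$, so $\theta\le5$. Finally, since $\ell\ge0$,
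$$h(s_0\|\mathbf v\|)\le\mathcal R'(\theta,\mathbf v)+q\,\mathbb E\,\ell(-\theta Y)\le h(0)+6\alpha.$$
For $\|\mathbf v\|\ge1$, convexity and (B.9) give $h(s_0\|\mathbf v\|)\ge h(0)+\|\mathbf v\|\alpha/10$. This proves (B.10).

By Step 2, the infimum $h(0)$ of $\mathcal R'(\cdot,\mathbf 0)$ is attained. The sublevel set in (B.10) is therefore nonempty and compact, and $P'$ has a minimizer of norm at most $28\cdot61W\le C_0W$. By (B.8), $P'\in\mathcal U(P)$. Its optimal majority scores are $\theta V'$ with $\theta\in[1/2,5]$, as the theorem asserts.

**Step 4: the gain from knowing $\bar{\mathbf b}$.** By convexity, $h(s_0/4)\le h(0)+\alpha/40$. Step 2 shows that $h(s_0/4)$ is attained at some $\theta_1\in[1/2,2]$.

Take $\mathbf v=\bar{\mathbf b}/4$. Both $-\theta_1Y$ and $-\theta_1Y+r\mathbf v^\top\mathbf b_i$ are at most $-r/2\le-t_0$. On that half-line, $\ell(t+u)\le\ell(t)-Lu+0.1L|u|$. It follows that
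$$\mathcal R'(\theta_1,\bar{\mathbf b}/4)\le h(s_0/4)-\frac\alpha4\|\bar{\mathbf b}\|^2+\frac\alpha{40}.$$
Averaging over the $\mathbf b_i$ gives
$$\mathbb E\min\mathcal R'\le h(0)+\frac\alpha{20}-\frac\alpha{12}=h(0)-\frac\alpha{30}.\tag{B.11}$$

**Step 5: a private learner misses this gain.** Let $(\theta,\mathbf v)$ be the output of an $(\epsilon,\delta)$-DP algorithm. Put $g(\theta)=\mathbb E_Y\ell'(-\theta Y)\in[-L,L]$ and
$$\tilde{\mathbf v}=-\frac{g(\theta)}{60L}\,\mathbf v\;\mathbb I_{[\|\mathbf v\|\le60]}.$$
This post-processing does not depend on the $\mathbf b_i$, and $\|\tilde{\mathbf v}\|\le1$. We have
$$\mathcal R'(\theta,\mathbf v)\ge h(0)-60\alpha\,\tilde{\mathbf v}^\top\bar{\mathbf b}.$$
For $\|\mathbf v\|\le60$, this is the subgradient inequality applied to the last term of $\mathcal R'$. For $\|\mathbf v\|>60$, it follows from (B.10).

Lemma 5 and (B.8) now give $\mathbb E\,\mathcal R'(\theta,\mathbf v)\ge h(0)-\alpha/60$. By (B.11), the expected excess risk averaged over the $\mathbf b_i$ is at least $\alpha/60$. It is therefore at least $\alpha/60$ for some choice of them. □

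### B.5. Proof of Theorem 4

Constants in this proof may depend on $\ell$. We again assume $n_+=n_0$.

**Step 1: evaluating $\Pi$, and the upper bound.** With $s=r/\sqrt k$,
$$\frac{r\lambda_k}{m\epsilon}=\min\Big\{\frac{r^2\sqrt\Lambda}{m\epsilon s},\ \frac{r^3}{m\epsilon s^2}\Big\}.$$
Balancing these two expressions against $s^\nu$ produces the last two terms of $\Pi_\nu$. This has two consequences.

(i) If $\omega_P(s)\le Cs^\nu$ for all $s$ and $\Pi_\nu\le1$, then $\Pi\le C'\Pi_\nu$. If the first term attains $\Pi_\nu$, take $k=d$. Otherwise the balancing value satisfies $s\le1\le r$, and we take $k=\min\{d,\lceil r^2/s^2\rceil\}$.

(ii) If $\omega_P(s)\ge cs^\nu$ for $s\le1$, then $\Pi\ge c'\min\{1,\Pi_\nu\}$. For $s>1$ this uses the monotonicity of $\omega_P$.

In case (a), Lemma 1 gives $\omega_P(s)\le Cs^2$. In case (b), conditioning on the minority score in (5) gives $\Pr(|T-1|\le s)\le8s^{\nu-1}$. Then (3) yields $\omega_P(s)\le4s^\nu\,\mathbb E|Z|^\nu\le4s^\nu$. The upper bound follows from (i), from Theorem 2 integrated over $\xi$, and from the fact that the output $\mathbf 0$ has excess risk at most $1$.

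For the privacy lower bound, it suffices to find bounded independent scores $V,V'$ such that, with $T=V-V'$,
$$\theta=1\text{ minimizes }\mathbb E\,\ell(\theta T),\qquad\Gamma\ge c,\qquad\omega_P(s)\ge cs^\nu\ \ (s\le1).\tag{B.12}$$
For $r\ge r_0$, such scores are realized on a line in $\mathcal X$ by a minimizer of norm $W/C_0$. Theorem 3 with radius $W/C_0$, together with (ii), then gives $\mathcal M(\mathcal P)\ge c\min\{1,\Pi_\nu\}$. In case (b) we must also check (5) for $\theta V'$ with $\theta\in[1/2,5]$.

**Step 2: scores for case (b).** Let $V'$ be symmetric with $\Pr(|V'|\le t)=(4t)^{\nu-1}$ for $0<t\le1/4$. For $\nu=1$ this means $V'=0$. The law is symmetric and unimodal. Hence, for $\theta\ge1/2$,
$$\Pr(|\theta V'-t|\le s)\le(8s)^{\nu-1}\le8s^{\nu-1}.$$

Let $g(t)$ be the subgradient of the hinge loss that equals $-1$, $-1/2$ and $0$ for $t<1$, $t=1$ and $t>1$ respectively. Take $V\in\{\pm1\}$. The conditional mean of $Tg(T)$ is $1$ given $V=-1$, and lies in $[-1/2,-3/8]$ given $V=1$. So we can choose $\Pr(V=1)\ge2/3$ with $\mathbb E[Tg(T)]=0$. Then
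$$\mathbb E\,\ell(\theta T+sZ)-\mathbb E\,\ell(T)=\mathbb E\,b(\theta T+sZ,T),\qquad b(t',t)=\ell(t')-\ell(t)-g(t)(t'-t)\ge0.$$
In particular, $\theta=1$ is optimal. Moreover, $b(t',t)\ge|t'-1|/2$ whenever $(t-1)(t'-1)\le0$.

Let $s\le1$. For $\theta\ge1$, consider the event $\{V=1,\ 0\le V'\le s/4,\ Z\ge1\}$. For $\theta\le1$, consider $\{V=1,\ -s/4\le V'\le0,\ Z\le-1\}$. Each has probability at least $cs^{\nu-1}$, and on it $b\ge3s/8$. Hence $\omega_P(s)\ge cs^\nu$.

On the event $\{V=1,\ V'\le0\}$ we have $b(T/2,T)\ge3/16$, so $\Gamma\ge1/16$. This proves (B.12).

**Step 3: scores for case (a).** The following construction works for any loss with $\ell'(0)<0$, including the hinge loss. Choose $t_1>0$ with $\ell'(2t_1)<0$. Since $\ell\ge0$, the measure $\ell''$ gives positive mass to some compact interval $A\subset(0,\infty)$.

Let $V'$ have a $C^\infty$ density supported in $[-t_1/2,t_1/2]$. Let $V$ be a mixture of the points $\pm t_1$ and the uniform law on $[-t_2,t_2]$. Take $t_2\ge t_1$ so large that the density of $\theta T$ is bounded below on the $1$-neighborhood of $A$, uniformly in $\theta\in[1/2,2]$.

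Given $V=t_1$ we have $T\ell'(T)\le-c$, and given $V=-t_1$ we have $T\ell'(T)\ge c$. In both cases $\ell'(T)\le-c$. Giving the uniform component a small positive weight, we can therefore choose the other two weights so that
$$\mathbb E[T\ell'(T)]=0,\qquad\mathbb E\,\ell'(T)<0.$$

The margin $T$ has a compactly supported $C^\infty$ density $f$. So $G(\theta,u)=\mathbb E\,\ell(\theta T+u)$ is convex, and is smooth for $\theta>0$. At $(1,0)$,
$$\partial_\theta G=0,\qquad\partial_\theta^2G=\int t^2f(t)\,\ell''(dt)>0,\qquad\partial_u^2G=\int f(t)\,\ell''(dt)>0.$$
Thus $\theta=1$ is the unique minimizer of $G(\cdot,0)$, and $\Gamma>0$. The integrand in (B.2) is at least $cs$ when $|t'-t|\le s$. Averaging over $t'=\theta T$ and restricting to $t\in A$ gives $\omega_P(s)\ge cs^2$ for $s\le1$. This proves (B.12) with $\nu=2$.

**Step 4: the non-private term.** We use Assouad's method with the scores of Step 3. For a small constant $c_2$, let
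$$k=\min\{d-1,\ n_0,\ \lceil r\sqrt{n_0}\rceil\},\qquad\gamma=c_2\sqrt{k/n_0}.$$
For $\boldsymbol\sigma\in\{\pm1\}^k$, take negative inputs $\frac D4(V'/t_2,\mathbf 0)$. Take positive inputs $\frac D4(V/t_2,\pm\sigma_j\mathbf e_j)$, where the second block is independent of $V$ and has probabilities $(1\pm\gamma)/(2k)$. The risk of $\mathbf w=\frac4D(t_2\theta,\mathbf v)$ is
$$\frac1k\sum_{j=1}^k\Psi_\gamma(\theta,\sigma_jv_j),\qquad\Psi_\gamma(\theta,u)=\frac{1+\gamma}2G(\theta,u)+\frac{1-\gamma}2G(\theta,-u).$$

At $(1,0)$, the gradient of $\Psi_\gamma$ is $(0,\gamma\,\mathbb E\,\ell'(T))$, and the Hessian of $\Psi_0$ is diagonal and positive definite. For small $c_2$, the implicit function theorem and Taylor's formula give a minimizer $(\theta_\gamma,u_\gamma)$ within $C\gamma$ of $(1,0)$, with
$$\Psi_\gamma(1,0)-\min\Psi_\gamma\ge c\gamma^2.$$
The risk is minimized at $(\theta_\gamma,u_\gamma\boldsymbol\sigma)$. Since $|u_\gamma|\sqrt k\le2Cc_2r$, this minimizer has norm at most $W$ for small $c_2$ and $r\ge r_0$.

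For the hinge loss, take $t_1=0.4$ and a density of $V'$ bounded by $3$. For small $c_2$ we have $\theta_\gamma\ge3/4$, so the density of $\theta_\gamma V'$ is at most $4$. Then (5) holds for every $\nu\in[1,2]$. In both cases, the instances belong to $\mathcal P$.

By convexity, $\Psi_\gamma(\theta,u)\ge\Psi_\gamma(1,0)$ whenever $u\le0$. The excess risk is therefore at least $c\gamma^2$ times the fraction of indices $j$ with $\sigma_jv_j\le0$.

Flipping one $\sigma_j$ changes the law of the sample by Kullback–Leibler divergence at most $3n_0\gamma^2/k=3c_2^2\le1/2$. For uniform $\boldsymbol\sigma$, Pinsker's inequality gives $\Pr(\sigma_jv_j\le0)\ge1/4$ for any estimator. Hence
$$\mathcal M(\mathcal P)\ge c\gamma^2\ge c'\min\Big\{1,\frac dm,\frac r{\sqrt m}\Big\}.$$
Combining this with the privacy lower bound completes the proof. □
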